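\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\title{\bf Sequential Barycenter Normal Mixtures: Bernstein--von Mises Theorems for Smooth Densities and an Inconsistency at Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential barycenter array (SBA) priors allow the mean of a mixture, or its prior law, to be prescribed. We ask whether the resulting inference is correct. For normal location mixtures with a discrete SBA prior of random depth and normal base measure, we prove Bernstein--von Mises theorems in total variation. In linear regression with an unknown, possibly asymmetric error density, the posterior of the intercept and slopes is asymptotically normal with the semiparametrically efficient covariance. Without covariates, fixing the mean at its true value lowers the posterior variance of other functionals, such as the second and third moments, to the efficiency bound of the constrained model. The true density must be positive, with tails that decrease at least exponentially. It is either a mixture with known kernel variance and log-Lipschitz mixing density, or a sufficiently smooth density. In the second case we need a shrinking upper bound on the bandwidth or a lower bound on the characteristic function. The proof replaces exponential tilting, which these priors do not support, by many small mean-preserving spreads. We also show that at every fixed depth $n\ge3$ the posterior can be consistent for the density and inconsistent for the mean.

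\medskip
\noindent\emph{Keywords:} Mean constraints; Semiparametric efficiency; Mixture models; Mean-preserving spreads; Stein's method.
\end{abstract}

\section{Introduction}

A standard Bayesian model for an unknown density is the normal mixture
\[
f(y)=(G*\phi_\sigma)(y)=\int\phi_\sigma(y-\theta)\,G(d\theta),
\]
where $\phi_\sigma$ is the $\cN(0,\sigma^2)$ density and $G$ has a nonparametric prior. Often the reported quantity is the mean of $f$, or a regression coefficient whose meaning rests on the errors having mean zero. Priors that control the mean directly were constructed by Hill and Monticino (1998), Kessler et al.\ (2015) and Gaffi et al.\ (2025). Jara and Sing-Long (2025) truncate the sequential barycenter array (SBA) of Hill and Monticino, take the resulting discrete SBA (DSBA) measure as $G$, and study the support of this prior when the depth is random.

Large support does not settle whether inference on the mean is right. Nonparametric Bayes estimates of location can be inconsistent (Diaconis and Freedman, 1986), and densities close in $L^1$ can have very different means (Bahadur and Savage, 1956). The guarantee one wants is a Bernstein--von Mises (BvM) theorem, by which credible intervals are asymptotically valid confidence intervals of optimal length.

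For functionals of a density, BvM theorems were proved for series, histogram and Gaussian process priors by Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015). Rosa (2026) gave an approach through Stein's method and applied it to white noise and histogram models. For regression with mixture priors, Chae et al.\ (2019) and Lee et al.\ (2020) assume symmetric errors; symmetry both identifies the location and removes the bias. Under moment constraints, Chib et al.\ (2018) use an empirical likelihood, while Lee et al.\ (2025) obtain asymptotic normality, under high-level conditions, for a conditioned Dirichlet process without a kernel. We know of no published BvM theorem for a mean-constrained mixture prior.

The usual proofs require the prior to be nearly invariant along a least favorable path. For the mean, this path is the exponential tilt $e^{ty}f(y)$. A DSBA measure has equally many atoms on the two sides of its mean, and tilting moves the mean relative to the atoms. The path therefore leaves the model as soon as the mean crosses an atom.

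We use a different deformation. Changing one coordinate of the array spreads the mass of one small cell and keeps its weight and mean. This adds a nonnegative bump to the second antiderivative of $G$. With $N$ observations, the posterior provides of the order of $\sqrt{\log N}$ such cells per bandwidth, which is just enough to match of the order of $\log N$ local moments. After convolution with the kernel, a translation and a combination of spreads reproduce the tilt up to an error that is polynomially small in $N$.

We obtain three results. The first two concern DSBA priors of random depth with a normal base measure, under the smoothness, tail and bandwidth conditions of Section~\ref{s:model}. First, the posterior of the mean, or of the intercept and slopes in a linear model, satisfies an efficient BvM theorem without any symmetry assumption. Second, a correct hard constraint on the mean gives exactly the optimal gain in precision for a class of smooth functionals. Third, at any fixed depth $n\ge3$ there is a finite normal mixture whose density the posterior recovers and whose mean it gets wrong.

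Several tools are borrowed. Integration by parts along a vector field, followed by Stein's method, is the strategy of Rosa (2026). The transfer of exponentially small probabilities from the prior predictive law to the posterior goes back to Barron (1988); see also Kleijn (2021). Moment matching and approximate deconvolution for normal mixtures are from Ghosal and van der Vaart (2001), Kruijer et al.\ (2010) and Shen et al.\ (2013). What is new is the construction of the vector field inside the array.

Section~\ref{s:sba} describes the array and its spreads. Section~\ref{s:main} states the theorems. Section~\ref{s:ill} compares them with a published simulation, and Section~\ref{s:end} discusses their limits. All proofs are in the Appendix.

\section{The SBA Construction}\label{s:sba}

\subsection{Arrays and coordinates}

We index an array of depth $n$ by the binary words $v$ of length $|v|\le n$. Each word has a \emph{cell} $I_v$ and a \emph{cut} $c_v$ in the interior of that cell, with
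\[
I_\emptyset=\R,\qquad I_{v0}=I_v\cap(-\infty,c_v],\qquad I_{v1}=I_v\cap(c_v,\infty).
\]
The cuts with $|v|=j-1$ are the entries $\mu_{j,2l-1}$ of Jara and Sing-Long (2025). Put $w_\emptyset=1$ and
\begin{equation}\label{e:lever}
w_{v0}=w_v\,\frac{c_{v1}-c_v}{c_{v1}-c_{v0}},\qquad w_{v1}=w_v-w_{v0},\qquad G=\sum_{|v|=n}w_v\delta_{c_v}.
\end{equation}
Then $G(I_v)=w_v$, and $G_v=G(\cdot\mid I_v)$ has mean $c_v$. In particular, $G$ has mean $\mu=c_\emptyset$. Under the DSBA prior with base measure $H$, each cut other than $\mu$ is drawn from $H$ conditioned on its cell, independently given the previous levels.

For a bounded cell let $T_v=(c_v-\inf I_v)/|I_v|$ be the relative position of its cut. As \emph{coordinates} we use the cuts of the unbounded cells and the relative positions in the bounded ones. Formula \eqref{e:lever} is affine invariant. Hence $G_v$, rescaled to $[0,1]$, depends only on the relative positions at $v$ and its descendants.

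\subsection{Local spreads}

The first lemma, proved in Appendix~\ref{a:spread}, identifies a coordinate that acts as a mean-preserving spread. It involves only five relative positions, and the deeper part of the array is arbitrary.

\begin{lemma}\label{l:spread}
There are absolute constants $\delta\in(0,1/10)$ and $C$ with the following property. Let $I_v$ be bounded, let $|v|\le n-2$, and suppose that $T_v,T_{v0},T_{v1},T_{v00},T_{v01}$ are within $\delta$ of $1/2$. Let $\partial_v$ be the derivative in the coordinate $T_{v0}$. Varying this coordinate changes neither $w_v$, nor $c_v$, nor $G$ outside $I_v$. There is a positive measure $\kappa_v$ on $I_v$, with total mass $|\kappa_v|\in[|I_v|^2/C,\,C|I_v|^2]$, such that for all $\zeta\in C^2$,
\begin{align}
-\partial_v\int\zeta\,dG_v&=\int\zeta''\,d\kappa_v,\label{e:bump}\\
\Big|\partial_v^i\int\zeta\,dG_v\Big|&\le C\sum_{l=0}^i|I_v|^l\int|\zeta^{(l)}|\,dG_v,\qquad i=1,2.\label{e:der}
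\end{align}
\end{lemma}

Because $\kappa_v$ is positive, spreads in separated cells can match moments whatever their exact shapes. The proof of the next lemma is in Appendix~\ref{a:match}.

\begin{lemma}\label{l:match}
Let $B$ be an interval of length $3kh$ and center $z$, and let $z_1,\dots,z_k$ be the midpoints of its $k$ equal parts. Let $\bar\kappa_j$ be a probability measure on $[z_j-h,z_j+h]$. Then the $k\times k$ matrix
\[
M_{ij}=\int\Big(\frac{\theta-z}{|B|}\Big)^{i-1}\bar\kappa_j(d\theta)
\]
is invertible, and $\|M^{-1}m\|_1\le25^k\|m\|_\infty$ for all $m\in\R^k$.
\end{lemma}

Together these give a small-ball bound for the moments of a random array, proved in Appendix~\ref{a:small}.

\begin{lemma}\label{l:small}
For each $k\ge1$ there are $d_0,\delta_1,c>0$ with the following property. Consider an array on $(0,1]$ of depth at least $d_0$, with $T_\emptyset$ fixed within $\delta_1$ of $1/2$ and the other relative positions independent and uniform. If $|m_i-1/(i+1)|\le\delta_1$ for $2\le i\le k+1$ and $0<\eta\le\delta_1$, then
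\[
\Pr\Big(\Big|\int\theta^i\,dG-m_i\Big|\le\eta\text{ for }2\le i\le k+1\Big)\ge c\,\eta^k.
\]
\end{lemma}

\section{Posterior limits for discrete SBA mixture models}\label{s:main}

\subsection{Model and assumptions}\label{s:model}

We consider the model
\[
y_i=x_i^\top\beta+r_i,\qquad r_i\overset{i.i.d.}{\sim}f=G*\phi_\sigma,\qquad i=1,\dots,N,
\]
in which the mean $\mu$ of $G$ is the intercept. The covariates $x_i\in\R^p$ are deterministic. We assume that $\sum_ix_i=0$, that $\max_i|x_i|$ is bounded by a power of $\log N$, and that $S_N=N^{-1}\sum_ix_ix_i^\top$ has a positive definite limit. The case $p=0$ is density estimation.

Under the prior $\Pi$, the depth $n$, the vector $(\mu,\beta)$ and the bandwidth $\sigma$ are independent, and:
\begin{itemize}
\item[(P1)] $L^{-1}e^{-Lj^2}\le\Pi(n=j)\le Le^{-j/L}$ for some $L$ and all $j\ge1$;
\item[(P2)] $(\mu,\beta)$ has an exponential moment and a positive $C^1$ density whose logarithmic gradient grows at most linearly;
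\item[(P3)] given these, $G$ has the DSBA prior, where $H$ is normal with a fixed variance and a mean that is either fixed or equal to $\mu$.
\end{itemize}
Shifted Poisson and geometric laws satisfy (P1). The second choice in (P3) is regression with an intercept and DSBA errors constrained to have mean zero.

Under the true law $P_0$, the errors $e_i=y_i-x_i^\top\beta_0$ are independent with density $f_0$, mean $\mu_0$ and variance $\tau^2$. We write $F,F_0$ for the laws, and the distribution functions, of $f,f_0$, and $F\psi=\int\psi\,dF$.

\begin{definition}
A density $g$ is \emph{$s$-regular} if it is positive, $\log g$ has $s$ continuous derivatives of at most polynomial growth, and $\limsup_{|y|\to\infty}\operatorname{sign}(y)(\log g)'(y)<0$.
\end{definition}

We work in any one of three settings for the bandwidth.
\begin{itemize}
\item[(B1)] $\sigma$ is known and $f_0=g*\phi_\sigma$, where $g$ is $1$-regular and $(\log g)'$ is bounded.
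\item[(B2)] $f_0$ is $s$-regular, and $\sigma^2$ has an inverse gamma prior conditioned on $\sigma\le N^{-1/(12s)}$.
\item[(B3)] $f_0$ is $s$-regular, its characteristic function satisfies $\sup_{|t|\ge T}|\hat f_0(t)|\ge T^{-2s}$ for all large $T$, and $\sigma^2$ has an inverse gamma prior.
\end{itemize}
Setting (B1) is the normal random effects model. Setting (B2) covers, for instance, every finite normal mixture. Setting (B3) covers densities of high but finite smoothness, such as high convolution powers of a Laplace density. In (B1) and (B3) the prior depends on neither $N$ nor $s$.

\subsection{The mean and the regression coefficients}

Let $\rho_0=-f_0'/f_0$, let $\cI=F_0\rho_0^2$ be the Fisher information for location, and put
\[
\hat\beta=\beta_0+(N\cI S_N)^{-1}\sum_ix_i\rho_0(e_i).
\]
The following theorem is proved in Appendix~\ref{a:t1}.

\begin{theorem}\label{t:main}
There is an absolute constant $s_0$ with the following property. Assume the design conditions and (P1)--(P3). Assume also (B1), or else (B2) or (B3) with $s\ge s_0$. Then, for some $\gamma>0$,
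\[
\left\|\Pi\big((\mu,\beta)\in\cdot\mid y\big)-\cN\left(\begin{pmatrix}\bar y\\ \hat\beta\end{pmatrix},\frac1N\begin{pmatrix}\tau^2&0\\0&(\cI S_N)^{-1}\end{pmatrix}\right)\right\|_{\TV}=O_{P_0}(N^{-\gamma}).
\]
\end{theorem}

By the Lindeberg theorem, $(\bar y,\hat\beta)$ is asymptotically normal around $(\mu_0,\beta_0)$ with the same covariance. Equal-tailed credible intervals therefore have asymptotically exact coverage. The covariance is the semiparametric efficiency bound (Bickel, 1982; Bickel et al., 1993). In particular, the slopes are learned as well as if $f_0$ were known.

\subsection{The gain from a hard constraint}

By a \emph{test function} we mean a polynomial of degree at most three under (B1), and a $C^s$ function whose derivatives of orders $4,\dots,s$ are bounded under (B2) and (B3). For a test function $\psi$ let $\bar\psi=N^{-1}\sum_i\psi(y_i)$ and $b=\operatorname{Cov}_{F_0}(\psi(Y),Y)/\tau^2$. The proof of the next theorem is in Appendix~\ref{a:t2}.

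\begin{theorem}\label{t:hard}
Let $p=0$ and let $\psi$ be a test function. Consider either of the following cases.
\begin{itemize}
\item[(i)] The assumptions of Theorem~\ref{t:main} hold, $\hat\psi=\bar\psi$, and $\tau_\psi^2=\operatorname{Var}_{F_0}\psi$.
\item[(ii)] They hold with (P2) replaced by the constraint $\mu=\mu_0$, and
\[
\hat\psi=\bar\psi-b(\bar y-\mu_0),\qquad\tau_\psi^2=\operatorname{Var}_{F_0}\psi-b^2\tau^2.
\]
\end{itemize}
If $\tau_\psi^2>0$, then for some $\gamma>0$,
\[
\big\|\Pi(F\psi\in\cdot\mid y)-\cN(\hat\psi,\tau_\psi^2/N)\big\|_{\TV}=O_{P_0}(N^{-\gamma}).
\]
\end{theorem}

The variance in (ii) is the efficiency bound when the mean is known, which empirical likelihood also attains (Qin and Lawless, 1994).

\subsection{Fixed depth}

The samplers of Jara and Sing-Long (2025) keep the depth fixed. The posterior can then fit the density by sending a vanishing mass to infinity, which displaces the mean. The following theorem is proved in Appendix~\ref{a:t3}.

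\begin{theorem}\label{t:fixed}
Let $p=0$, fix the depth $n\ge3$, assume (P2) and (P3), and give $\sigma^2$ an inverse gamma prior. There are a mixture $f_0$ of $2^n-1$ normal densities with unit variance and a number $\eta>0$ such that, $P_0$-almost surely,
\[
\Pi(\|f-f_0\|_1<t\mid y)\to1\ \text{ for every }t>0,\qquad\Pi(\mu>\mu_0+\eta\mid y)\to1.
\]
If instead $\mu$ is fixed at the true value $\mu_0$, then some weak neighborhood of $f_0$ has prior probability zero.
\end{theorem}

\section{Illustration}\label{s:ill}

Jara and Sing-Long (2025, Section 5.2.1) simulate a regression with $N=200$, a Bernoulli$(1/2)$ covariate, a standard normal covariate, and errors from $\frac12\cN(-1,0.25^2)+\frac12\cN(1,0.25^2)$. Here $\tau^2=1.0625$ and $\cI\approx16$. The table gives standard deviations for the uncentered intercept and the two slopes. The last two rows use the population moments of the design.
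\begin{center}
\begin{tabular}{lccc}
\hline
&Intercept&Slope 1&Slope 2\\
\hline
Reported posterior (parsimonious model)&0.0766&0.0360&0.0178\\
Covariance in Theorem~\ref{t:main}&0.0750&0.0354&0.0177\\
Least squares&0.1031&0.1458&0.0729\\
\hline
\end{tabular}
\end{center}
Their fit uses a fixed depth and component-specific variances, so it is outside our hypotheses. The agreement suggests that the efficient limit is relevant at moderate sample sizes.

\section{Concluding remarks}\label{s:end}

Under our conditions, a DSBA prior of random depth gives calibrated and efficient inference on the parameter it was designed to control. At fixed depth, a good fit to the density does not imply a good estimate of the mean.

The constant $s_0$ produced by the proof is very large, and $\gamma$ is very small. We have not determined the least smoothness needed under (B2) and (B3), nor whether the bandwidth restriction and the Fourier condition can both be dropped. Location-scale mixtures and non-normal kernels are also not covered. Lemmas~\ref{l:spread}--\ref{l:small} do not involve the kernel and may be useful there.

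\appendix
\section*{Appendix}

\section{Preliminaries}\label{a:pre}

\paragraph{Conventions.} Put $K=N^\eps$ and $R=\log^2N$. The constants are chosen in the order $\delta$ (Lemma~\ref{l:spread}), $A$ (Lemma~\ref{l:cells}), $\gamma\le1/8000$ (Appendix~\ref{a:field}), $\eps$, and $s_0=\lceil100/\eps\rceil$.

The letter $C$ denotes constants that do not depend on $\eps$. They are absolute under (B2) and (B3), and may depend on $g$ and $\sigma$ under (B1). The letter $L$ denotes constants that may depend on anything fixed, but not on $N$. All assertions are for large $N$, so $L(\log N)^L\le K$. We take $\eps$ so small that each of the finitely many factors $K^C$ below is at most $N^{\gamma/2}$.

We write $\vartheta$ for the whole parameter and $r_i=y_i-x_i^\top\beta$. A statement about $(\vartheta,y)$ holds \emph{a posteriori} if, with $P_0$-probability tending to one, it fails with posterior probability at most $Le^{-K}$.

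\paragraph{Three standard facts.}
\begin{itemize}
\item[(F1)] (Selberg's functions; Vaaler, 1985.) For a bounded interval $J$ and $\Omega>0$ there are continuous integrable functions $S^-\le1_J\le S^+$ with Fourier transforms supported in $[-\Omega,\Omega]$ and $\|S^\pm-1_J\|_1=2\pi/\Omega$.
\item[(F2)] (Stein's equation; Chen et al., 2011.) For continuous $t:\R\to[0,1]$ there is $\varphi\in C^1$ with $\varphi'(z)-z\varphi(z)=t(z)-\int t\,d\cN(0,1)$ and $\|\varphi\|_\infty,\|\varphi'\|_\infty\le2$.
\item[(F3)] Let $\nu$ be a compactly supported finite measure on $\R^d$, and let $\Gamma$ be standard normal. Suppose that $|\int(\partial_l\varphi-z_l\varphi)\,d\nu|\le\eta\|\varphi\|_\infty$ for all $l$ and all bounded $\varphi\in C^1$. Then $\|\nu-\nu(\R^d)\Gamma\|_{\TV}\le2d\eta$.
\end{itemize}
For (F3), let $t$ be smooth with compact support and let $(P_a)$ be the Ornstein--Uhlenbeck semigroup. The functions $\varphi_l=\int_0^\infty\partial_lP_at\,da$ satisfy $\sum_l(\partial_l\varphi_l-z_l\varphi_l)=\Gamma t-t$, and Mehler's formula gives $\|\varphi_l\|_\infty\le\sqrt{\pi/2}\,\|t\|_\infty$.

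\paragraph{The prior in coordinates.} Let $\ell_H$ be the log density of $H$, a quadratic. For a bounded cell $I_v$, the conditional density $d_v$ of $T_v$ satisfies
\begin{equation}\label{e:dv}
1/d_v=\int_0^1\exp\{(a-T_v)\,|I_v|\,\ell_H'(\theta_a)\}\,da,
\end{equation}
where $\theta_a$ is the point of $I_v$ with relative position $(a+T_v)/2$.

\paragraph{Approximate deconvolution.} Call $\sigma$ \emph{admissible} if it is the known value under (B1), or if $K^{-1}\le\sigma\le N^{-1/(12s)}$ under (B2) and (B3). Call a function \emph{dominated} if it is bounded in absolute value by $L(1+|y|)^Lf_0(y)$. Throughout, $q$ is a fixed test function with $F_0q=0$, and
\[
\lambda=\int yq(y)f_0(y)\,dy,\qquad u=qf_0+\lambda f_0'.
\]
Thus $\int u=\int yu=0$.

\begin{lemma}\label{l:dec}
The density $f_0$ is $3$-regular. For each admissible $\sigma$ there are functions $g$ and $U$ such that, uniformly in $\sigma$:
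\begin{itemize}
\item[(i)] $g$ is dominated, has integral one and first moment $\mu_0$, and $\|g\|_1\le2$;
\item[(ii)] on $[-R,R]$ we have $f_0/C\le g\le Cf_0$ and $|(\log g)'|\le C/\sigma$;
\item[(iii)] $U$ is dominated;
\item[(iv)] $\|g*\phi_\sigma-f_0\|_1$ and $\|U*\phi_\sigma''-u\|_\infty$ vanish under (B1), and are otherwise at most $L\sigma^{s-2}\le N^{-1/13}$.
\end{itemize}
\end{lemma}

\begin{proof}
By the tail condition in the definition of regularity, tail integrals of dominated functions are dominated. So a dominated function with zero integral and zero first moment is the second derivative of a dominated function.

Under (B2) and (B3) put $J=\lfloor(s-1)/2\rfloor$ and $\mathcal D_\sigma\zeta=\sum_{j<J}(-\sigma^2/2)^j\zeta^{(2j)}/j!$. By the heat equation, the derivative of $(\mathcal D_\sigma\zeta)*\phi_\sigma$ in $a=\sigma^2/2$ is $(-a)^{J-1}\zeta^{(2J)}*\phi_\sigma/(J-1)!$. Hence, in $L^1$ and in $L^\infty$,
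\[
\|(\mathcal D_\sigma\zeta)*\phi_\sigma-\zeta\|\le\sigma^{2J}\|\zeta^{(2J)}\|.
\]
Take $g=\mathcal D_\sigma f_0$, and let $U$ be $\mathcal D_\sigma$ applied to the dominated second antiderivative of $u$. All derivatives involved are dominated. On $[-R,R]$, the function $g/f_0-1$ and its derivative are at most $L\sigma^2R^L=o(1)$, and $|f_0'/f_0|\le LR^L=o(1/\sigma)$. This gives (i)--(iv).

Under (B1) let $g$ be the true mixing density. As $\log g$ is Lipschitz, $f_0/g$ is bounded above and below, and the conditional density of $\theta$ given $y$ is at most $Ce^{C|\theta-y|}\phi_\sigma(\theta-y)$. Thus each $f_0^{(j)}/f_0$ is bounded, and $(\log f_0)'(y)=E[(\log g)'(\theta)\mid y]$ inherits the tail condition. So $f_0$ is $3$-regular.

Multiplying $\zeta*\phi_\sigma$ by $y$ amounts to replacing $\zeta$ by $\theta\zeta-\sigma^2\zeta'$. Since $q$ has degree at most three, $u=\phi_\sigma*\sum_{j=0}^3(Q_jg)^{(j)}$ in the sense of distributions, for polynomials $Q_j$. The function $Q_0g+(Q_1g)'$ is dominated and has zero integral and first moment. Let $U$ be its dominated second antiderivative plus $Q_2g+(Q_3g)'$.
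\end{proof}

\section{Proofs for the Results of Section~\ref{s:sba}}

\subsection{Proof of Lemma~\ref{l:spread}}\label{a:spread}

The coordinate $T_{v0}$ moves only the cuts of $v0$ and its descendants, so the invariance statements follow from \eqref{e:lever}. Rescale $I_v$ to $(0,4]$ and write $c=c_v$, $x=c_{v0}=cT_{v0}$ and $\bar c=c_{v1}$. Then $G_v$ is a mixture of the laws of
\[
xX_0,\qquad x+(c-x)X_1,\qquad X_2.
\]
Here $X_0,X_1\in[0,1]$ have means $m_0=T_{v00}$ and $m_1=T_{v01}$, and $X_2\in(c,4]$ has mean $\bar c$. The laws of the $X_i$ do not depend on $x$. The mixture weights sum to one and satisfy
\[
p_2=\frac{c-x}{\bar c-x},\qquad\frac{p_0}{p_1}=\frac{(c-x)m_1}{x(1-m_0)}.
\]
At the central configuration $(x,c,\bar c,m_0,m_1)=(1,2,3,\frac12,\frac12)$, the weights and their $x$-derivatives are
\[
(p_0,p_1,p_2)=(\tfrac14,\tfrac14,\tfrac12),\qquad(p_0',p_1',p_2')=(-\tfrac18,\tfrac38,-\tfrac14).
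\]
For small $\delta$ the weights are smooth and bounded below, and their derivatives keep these signs. Differentiating the mixture gives \eqref{e:der}.

For $\theta\sim G_v$ we have $E\zeta(\theta)=\zeta(0)+c\zeta'(0)+\int_0^4\zeta''(z)E(\theta-z)_+\,dz$. Therefore \eqref{e:bump} holds with $\kappa_v(dz)=c\,k(z)\,dz$, where, off the atoms of $G_v$,
\[
k(z)=-\partial_xE(\theta-z)_+=-\partial_xE(z-\theta)_+.
\]
For $z<x$,
\[
k(z)=-p_0'E(z-xX_0)_++p_0E[X_0;\,xX_0<z]\ge0.
\]
For $z>c$, we have $k(z)=-p_2'E(X_2-z)_+\ge0$. For $x<z<c$,
\[
E(\theta-z)_+=p_2(\bar c-z)+p_1E(x+(c-x)X_1-z)_+.
\]
The last expectation is at most $(c-z)m_1$ by convexity, and its $x$-derivative is at most $1-m_1$. Hence
\[
k(z)\ge-p_2'(\bar c-z)-p_1'(c-z)m_1-p_1(1-m_1).
\]
At the central configuration the right side is $1/8+(2-z)/16$. For small $\delta$ it thus exceeds $1/10$ on $(x,c)$. This proves positivity and the lower bound on $|\kappa_v|$. The upper bound is \eqref{e:der} with $\zeta=(\theta-c)^2/2$.\qed

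\subsection{Proof of Lemma~\ref{l:match}}\label{a:match}

Rescale $B$ to $[-1/2,1/2]$. For $a\in\R^k$ let $P(\theta)=\sum_ia_i\theta^{i-1}$. By the mean value theorem, $(M^\top a)_j=P(\theta_j)$ for some $\theta_j\in[z_j-h,z_j+h]$. These points satisfy $|\theta_j-\theta_l|\ge|j-l|/(3k)$. Lagrange interpolation gives
\[
\|a\|_1\le\|M^\top a\|_\infty\sum_{j=1}^k\frac{(3/2)^{k-1}(3k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(9k)^{k-1}}{(k-1)!}\|M^\top a\|_\infty\le25^k\|M^\top a\|_\infty.
\]
So $M$ is invertible. For any vector $\xi$ of signs, $\xi^\top M^{-1}m\le\|M^{-\top}\xi\|_1\|m\|_\infty\le25^k\|m\|_\infty$.\qed

\subsection{Proof of Lemma~\ref{l:small}}\label{a:small}

Choose $d$ with $2^{-d}\le1/(4k)$. For $1\le j\le k$ let $v_j$ be the word of length $d$ whose dyadic interval contains $(j-\frac12)/k$, and put $t_j=T_{v_j0}$. Let $d_0\ge d+2$. Let $\mathcal E$ be the event that all relative positions of depth at most $d_0$, other than the $t_j$, are within $\delta_1$ of $1/2$. Its probability is a positive constant.

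Condition on all coordinates except $t=(t_j)$, and suppose $\mathcal E$ occurs. For small $\delta_1$, the cell $I_{v_j}$ lies within $1/(3k)$ of $(j-\frac12)/k$, and its length and weight are at least $2^{-d-1}$. Consider $\Psi(t)=(\int\theta^i\,dG)_{i=2}^{k+1}$ on the cube $\max_j|t_j-\frac12|\le\delta$. It is a sum of functions of the individual $t_j$. By \eqref{e:der} its first two derivatives are bounded in terms of $k$. Its Jacobian has entries $-i(i-1)w_{v_j}\int\theta^{i-2}\,d\kappa_{v_j}$, so by Lemmas~\ref{l:spread} and~\ref{l:match} the inverse Jacobian is also bounded in terms of $k$.

By the inverse function theorem, the image of the concentric cube of half the size contains a ball around $\Psi(\frac12,\dots,\frac12)$ whose radius depends only on $k$. Take $d_0$ large and then $\delta_1$ small. The center of the ball is then as close as we wish to the moments of the uniform law, so $(m_i)=\Psi(t^*)$ for some $t^*$ in the smaller cube. Since $\Psi$ is Lipschitz, the required inequalities hold on a set of $t$ of volume at least a constant times $\eta^k$.\qed

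\section{Proofs for the Results of Section~\ref{s:main}}

Appendices~\ref{a:mass}--\ref{a:score} apply both under (P2) and under the constraint $\mu=\mu_0$.

\subsection{Prior mass and posterior concentration}\label{a:mass}

\begin{lemma}\label{l:mass}
$\Pi(\|f-f_0\|_1\le N^{-2},\ |\beta-\beta_0|\le N^{-3})\ge e^{-K/2}$.
\end{lemma}

\begin{proof}
Under (B2) and (B3), condition on a value $\sigma\in[N^{-4/s},N^{-3/s}]$. These values are admissible and have total prior mass at least $\exp(-LN^{8/s})$. Restrict the function $g$ of Lemma~\ref{l:dec} to $[-R,R]$, normalize it, and translate it to have mean $\mu_0$. Call the result $g^*$. As $g$ has exponential tails, these changes are smaller than any power of $N$. In all settings, $\|g^**\phi_\sigma-f_0\|_1\le N^{-5/2}$.

Let $\ell=\sigma N^{-\eps/10}$. By Lemma~\ref{l:dec}(ii), $g^*$ is constant up to a factor $1+o(1)$ on subintervals of its support of length $\ell$. Build the array of $g^*$, cutting each cell at its $g^*$-mean $c_v^*$. Stop at a cell once its intersection with the support has length at most $\ell$.

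In a cell that is not stopped, the cut is at least $\ell/3$ from each end of this intersection. Indeed, this is true of the mean of the end piece of length $\ell$, and the remaining mass lies farther away. So the stopped cells meet the support in lengths between $\ell/3$ and $\ell$. The resulting tree, including the stopped nodes, has $m\le12R/\ell\le N^{\eps/5}$ nodes, and its cuts are at least $\ell/10$ apart.

Let $k_0=\lceil40/\eps\rceil$, and take $d_0$ from Lemma~\ref{l:small} with $k=k_0$. Require that $n=m+d_0$, that $|\beta-\beta_0|\le N^{-3}$, and that $|c_v-c_v^*|\le N^{-6}$ throughout the tree. The density of $H$ is at least $e^{-LR^2}$ on the relevant range, so this has probability at least $\exp(-Lm^2-LmR^2)$. Each ratio in \eqref{e:lever} is then within $CN^{-6}/\ell$ of its value for $g^*$. The weights of the stopped cells therefore differ from those of $g^*$ by at most $N^{-4}$ in total. The two unbounded stopped cells have $g^*$-mass at most $N^{-4}$.

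In each bounded stopped cell, rescale $G_v$ and the corresponding conditional law $g_v^*$ to $[0,1]$. Their means already agree within $N^{-4}$. Require the same of their moments of orders $2,\dots,k_0+1$. If the relative positions below these cells were independent and uniform, this would have probability at least $(cN^{-4k_0})^m$ by Lemma~\ref{l:small}. By \eqref{e:dv}, $|\log d_v|\le LR|I_v|$, and the lengths at each level sum to at most $3R$. So the true joint density of these positions is at least $e^{-LnR^2}$.

On these events, align the two cells by an affine map and expand $\phi_\sigma$ by Taylor's formula. This gives
\[
\|(G_v-g_v^*)*\phi_\sigma\|_1\le L\{N^{-6}/\sigma+N^{-4}+(\ell/\sigma)^{k_0+2}\}\le LN^{-4}.
\]
Summing with the weights yields $\|f-f_0\|_1\le N^{-2}$. The negative logarithm of the total probability is at most $LR^2N^{2\eps/5}+LN^{8/s}\le K/2$.
\end{proof}

Let $Q$ be the joint law of $(\vartheta,y)$ when $\vartheta\sim\Pi$ and $y$ follows the model.

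\begin{lemma}\label{l:transfer}
If an event has $Q$-probability at most $Le^{-3K}$, its complement holds a posteriori.
\end{lemma}

\begin{proof}
On the set in Lemma~\ref{l:mass}, the joint densities of the data satisfy $\|p_\vartheta-p_0\|_1\le2/N$. Hence $P_0(p_\vartheta<p_0/2)\le2/N$. By Fubini's theorem and Markov's inequality,
\[
\int p_\vartheta\,d\Pi\ge\tfrac14e^{-K/2}p_0\ge e^{-K}p_0
\]
with $P_0$-probability at least $1-4/N$. Restricted to these samples, the $P_0$-expectation of the posterior probability of the event is at most $e^K\cdot Le^{-3K}$. Apply Markov's inequality again.
\end{proof}

\begin{lemma}\label{l:conc}
A posteriori,
\begin{gather}
n\le K^2,\qquad|\beta|\le K^2,\qquad\max_v|c_v|\le K^2,\qquad\sigma\text{ is admissible},\label{e:bounds}\\
|\beta-\beta_0|\le K^CN^{-1/2},\qquad\|F-F_0\|_\infty+\|F-F_0\|_1\le N^{-2/5},\label{e:close}\\
\|f-f_0\|_\infty+\|f'-f_0'\|_\infty\le N^{-1/10}.\label{e:sup}
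\end{gather}
\end{lemma}

\begin{proof}
We use Lemma~\ref{l:transfer} repeatedly. The prior tails give $n,|\mu|,|\beta|\le K^{3/2}$ and $\sigma\ge K^{-1}$; the conditioning in (B2) costs a factor of at most $e^K$. Let $\bar H=1-H$ and let $c$ be the largest cut. Then $\log\bar H(\mu)-\log\bar H(c)$ is a sum of $n$ independent standard exponentials, so a posteriori it is at most $K^2$. As $H$ is normal, $c\le LK^{3/2}$. The smallest cut is treated in the same way.

Under $P_0$, we have $\max_i|e_i|\le L\log N$ with probability tending to one, and then $\max_i|r_i|\le K^3/2$. Under $Q$, given $\sigma>K^3$, the latter event has probability at most $2^{-N}$. So $\sigma\le K^3$ a posteriori.

Given such a $\vartheta$, the $r_i$ are under $Q$ independent with law $F$, which is sub-Gaussian with parameter $CK^3$. The sub-Gaussian tail bound, the identity $\sum_ix_i=0$ and the Dvoretzky--Kiefer--Wolfowitz inequality show that a posteriori
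\[
\Big|\frac1N\sum_ix_ir_i\Big|+\sup_t\Big|\frac1N\sum_i1\{r_i\le t\}-F(t)\Big|\le K^CN^{-1/2}.
\]
The same bound holds for $(e_i,F_0)$ with $P_0$-probability tending to one. Since $N^{-1}\sum_ix_i(e_i-r_i)=S_N(\beta-\beta_0)$, we get the bound on $\beta$. Then $\max_i|r_i-e_i|\le K^CN^{-1/2}$, and as $f_0$ is bounded, $\|F-F_0\|_\infty\le K^CN^{-1/2}$. The tails outside $[-K^4,K^4]$ contribute less than any power of $N$ to $\|F-F_0\|_1$. This proves \eqref{e:close}, which implies
\begin{equation}\label{e:cf}
|\hat f(t)-\hat f_0(t)|\le|t|N^{-2/5}.
\end{equation}

Under (B3) we must still bound $\sigma$ from above. Put $T=N^{1/(10s)}$. There is $|t|\ge T$ with $|\hat f_0(t)|\ge N^{-1/5}$, and $|\hat f_0(t)|\le L|t|^{-s}$ forces $|t|\le LN^{1/(5s)}$. By \eqref{e:cf}, $e^{-\sigma^2T^2/2}\ge|\hat f(t)|\ge N^{-1/5}/2$. So $\sigma\le N^{-1/(12s)}$.

Finally, $\Delta=F-F_0$ has $\|\Delta'''\|_\infty\le K^C$. The Landau--Kolmogorov inequality $\|\Delta^{(j)}\|_\infty\le C\|\Delta\|_\infty^{1-j/3}\|\Delta'''\|_\infty^{j/3}$, for $j=1,2$, gives \eqref{e:sup}.
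\end{proof}

\subsection{Balanced cells below the bandwidth}

Put
\[
\Omega=\frac{\sqrt{\log N}}{10\sigma},\qquad h=\frac A\Omega,\qquad z_j=3jh\ \ (j\in\mathbb Z),\qquad B_*=\{f_0\ge N^{-1/400}\}.
\]
The set $B_*$ is an interval contained in $[-L\log N,L\log N]$. Let $v_j$ be the shortest word whose cell contains $z_j$ and has length at most $h$, if there is one. The cells $I_{v_j}$ are disjoint.

\begin{lemma}\label{l:cells}
Let $A$ be a sufficiently large constant of type $C$. If \eqref{e:bounds} and \eqref{e:close} hold, then for every $z_j\in B_*$ the word $v=v_j$ exists and satisfies
\[
|v|\le n-2,\qquad|I_v|\ge0.4h,\qquad w_v\ge g(z_j)h/4.
\]
Moreover, $T_v,T_{v0},T_{v1},T_{v00},T_{v01}$ are within $\delta/2$ of $1/2$.
\end{lemma}

\begin{proof}
By \eqref{e:cf} and Lemma~\ref{l:dec}(iv), for $|t|\le2\Omega$,
\[
|\hat G(t)-\hat g(t)|\le N^{1/50}(2\Omega N^{-2/5}+N^{-1/13})\le N^{-1/20}.
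\]
Fix $z=z_j\in B_*$. Let $W(\theta)=e^{-(\theta-z)^2/(2\sigma^2)}$ and $\nu(d\theta)=W(\theta)\{G(d\theta)-g(\theta)d\theta\}$. We have $W(\theta)=Ee^{i\xi(\theta-z)}$ with $\xi\sim\cN(0,\sigma^{-2})$. So for $|t|\le\Omega$,
\[
|\hat\nu(t)|\le N^{-1/20}+3\Pr(|\xi|>\Omega)\le7N^{-1/200}.
\]
Also $\sup|Wg|\le Cg(z)$. This follows from Lemma~\ref{l:dec}(ii) on $[-R,R]$, and outside that interval $W$ is smaller than any power of $N$.

Let $J\subset[z-2h,z+2h]$ be an interval and take $S^\pm$ from (F1). Fourier inversion gives
\[
\Big|\int S^\pm\,d\nu\Big|\le C(A+1)N^{-1/200}=o(g(z)/\Omega),
\]
while $|\int(S^\pm-1_J)Wg|\le Cg(z)/\Omega$. Since $h=o(\sigma)$, on $J$ we have $W=1+o(1)$ and $g=g(z)(1+o(1))$. Therefore
\begin{equation}\label{e:unif}
\big|G(J)-g(z)|J|\big|\le(C_1/A)\,g(z)h,
\end{equation}
where $C_1$ is of type $C$ and does not depend on $A$.

Choose $A$ so large that \eqref{e:unif} has the following consequence for every such $J$ with $|J|\ge h/100$: both halves of $J$ have positive mass, and the $G$-mean of $J$ has relative position within $\delta/2$ of $1/2$. A cell of depth $n$ carries a single atom, so it cannot contain such a $J$.

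Now follow the cells containing $z$. Such a cell of length greater than $h$ has depth less than $n$, and we claim that its child containing $z$ has length at least $0.4h$. By symmetry suppose this is the left child, with left end $a$. If $a<z-h$, the claim is clear. Otherwise $(a,a+h]$ has mean at least $a+0.4h$, and the remaining mass of the parent lies to its right. This proves the claim.

So $v=v_j$ exists and $|I_v|\ge0.4h$. The consequence of \eqref{e:unif} applies successively to $v$, to its children and to the children of $v0$, whose lengths are all at least $0.4^3h$. This gives the depth and the relative positions. The bound on $w_v$ follows from \eqref{e:unif}.
\end{proof}

\subsection{The vector field}\label{a:field}

Choose $\gamma\le1/8000$ with $1250A\sqrt\gamma\le25^{-20}$, and put $k=\lfloor\gamma\log N/\log25\rfloor$. Thus $N^\gamma/25\le25^k\le N^\gamma$. Divide $\R$ into blocks of length $3kh$ such that the midpoints of the $k$ equal parts of each block are grid points. Retain the blocks contained in $B_*$. From now on $j$ ranges over the grid points of the retained blocks, of which there are at most $K^C$. By Lemma~\ref{l:dec}(ii), $f_0$ varies by a factor of at most $Ce^{C\sqrt{\log N}}\le K$ on any block that meets $B_*$.

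Write $t_j=T_{v_j0}$. Let $\mathcal E$ be the set of $\vartheta$ that satisfy \eqref{e:bounds} and, for all $j$, the conclusions of Lemma~\ref{l:cells} other than the one about $t_j$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to one within $\delta/2$ of $1/2$, and supported in $(\frac12-\delta,\frac12+\delta)$. Put
\[
\chi=1_{\mathcal E}\prod_j\chi_0(t_j).
\]
Varying $t_j$ changes none of the words $v_l$, and none of their cells, cuts or weights. It does not move the extreme cuts, which belong to unbounded cells. So it preserves $\mathcal E$.

On the support of $\chi$, Lemma~\ref{l:spread} applies at each $v_j$. Let $\bar\kappa_j=\kappa_{v_j}/|\kappa_{v_j}|$. For each retained block $B$, Lemma~\ref{l:match} gives unique numbers $\alpha_j$ such that
\[
\Delta_B=\sum_{z_j\in B}\alpha_j\bar\kappa_j-U1_B\,d\theta
\]
annihilates all polynomials of degree less than $k$. They satisfy $\sum_{z_j\in B}|\alpha_j|\le25^k\int_B|U|$. Define
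\[
V=-\sum_ja_j\partial_{v_j},\qquad a_j=\frac{\alpha_j}{w_{v_j}|\kappa_{v_j}|}.
\]
This field fixes $\mu$ and $\beta$. By \eqref{e:bump}, $Vf=\sum_j\alpha_j\,\bar\kappa_j*\phi_\sigma''$.

Let $\varpi$ be the prior density of the free coordinates and $\beta$, given $(n,\sigma)$. Put $\operatorname{div}=-\varpi^{-1}\sum_j\partial_{v_j}(\varpi\chi a_j)$.

\begin{lemma}\label{l:field}
On the support of $\chi$,
\[
|Vf(y)|\le K^CN^\gamma(1+|y|)f(y),\qquad\|Vf-u\|_\infty\le K^CN^{-20\gamma},\qquad|\operatorname{div}|\le K^CN^{2\gamma}.
\]
\end{lemma}

\begin{proof}
On the block of $z_j$ we have $|U|\le K^Cg(z_j)$. Also $w_{v_j}|\kappa_{v_j}|\ge g(z_j)h^3/C$ and $h\ge K^{-2}$. Hence $|a_j|\le K^CN^\gamma$. Apply \eqref{e:der} to $\zeta(\theta)=\phi_\sigma(y-\theta)$, for which $|\zeta'|\le\sigma^{-2}(|y|+K^2)\zeta$ on the support of $G$. Summing over the disjoint cells gives the first bound.

For the second bound, use Taylor's formula at the center of $B$, together with $\|\phi_\sigma^{(m)}\|_\infty\le\sigma^{-m-1}\sqrt{m!}$, $k!\ge(k/e)^k$ and $|B|/\sigma=30Ak/\sqrt{\log N}$. We get
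\begin{align*}
\|\Delta_B*\phi_\sigma''\|_\infty&\le2\cdot25^k\,\sigma^{-3}\Big(\frac{|B|}\sigma\Big)^k\frac{k+2}{\sqrt{k!}}\int_B|U|\\
&\le K^C\Big(1250A\sqrt{k/\log N}\Big)^k\int_B|U|\ \le\ K^CN^{-20\gamma}\int_B|U|.
\end{align*}
Outside the retained blocks $f_0\le KN^{-1/400}$. Since $U$ is dominated and $f_0$ has exponential tails, $|U|\le K^CN^{-1/400}$ there. This part of $U$ contributes at most $K^CN^{-1/400}$ to $U*\phi_\sigma''$. Sum over the blocks, and use Lemma~\ref{l:dec}(iv) and $20\gamma\le1/400$.

For the third bound, apply \eqref{e:der} with $i=2$ to a function $\zeta$ that vanishes, with its derivative, at $c_{v_j}$. This gives $|\partial_{v_j}\int\zeta''\,d\kappa_{v_j}|\le C|\kappa_{v_j}|\sup_{I_{v_j}}|\zeta''|$. So the derivatives of $\log|\kappa_{v_j}|$ and of the entries of $M$ are bounded by $C$. From $\partial\alpha=-M^{-1}(\partial M)\alpha$ we obtain $|\partial_{v_j}a_j|\le K^CN^{2\gamma}$.

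The only factors of $\varpi$ that depend on $t_j$ are the $d_v$ for $v_j0$ and its descendants. For these, $|I_v|$ has logarithmic derivative at most $C$, and the points $\theta_a$ in \eqref{e:dv} move at speed at most $h$. Thus $|\partial_{v_j}\log d_v|\le LK^2|I_v|$. The lengths sum to at most $h$ at each of the $n\le K^2$ levels, so $|\partial_{v_j}\log\varpi|\le K^C$. The third bound follows.
\end{proof}

\subsection{The scores}\label{a:score}

Let $\rho=-f'/f$ and $\eta=\lambda\rho+Vf/f-q$.

\begin{lemma}\label{l:score}
A posteriori, $\chi=1$, $F\eta^2\le N^{-5\gamma}$, and
\begin{align}
\frac1{\sqrt N}\sum_i\Big(\lambda\rho+\frac{Vf}f\Big)(r_i)&=\frac1{\sqrt N}\sum_i\{q(r_i)-Fq\}+O(N^{-\gamma}),\label{e:s1}\\
\frac1{\sqrt N}\sum_ix_i\rho(r_i)&=-\sqrt N\,\cI S_N(\beta-\hat\beta)+O(N^{-\gamma}).\label{e:s2}
\end{align}
\end{lemma}

\begin{proof}
Fix $\vartheta$ satisfying \eqref{e:bounds}--\eqref{e:sup}. Then $\chi=1$ by Lemma~\ref{l:cells}. On the interval $B_0=\{f_0\ge N^{-8\gamma}\}$ we have $f\ge N^{-8\gamma}/2$. The identity
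\[
f\eta=(Vf-u)-\lambda(f'-f_0')-q(f-f_0)
\]
and Lemma~\ref{l:field} give $|\eta|\le K^CN^{-12\gamma}$ on $B_0$.

Everywhere, $|\rho(y)|\le K^C(1+|y|)$ and $|\eta(y)|\le K^CN^\gamma(1+y^4)$. The tail condition on $f_0$ and \eqref{e:close} give $F(B_0^c)\le LN^{-8\gamma}$. The region $|y|>K^3$ has $F$-probability at most $e^{-K^2}$, and its contribution to the moments used here is smaller than any power of $N$. Therefore $F\eta^2\le K^CN^{-6\gamma}\le N^{-5\gamma}$.

The same bounds hold for $\tilde\eta=\rho-\rho_01_{[-R,R]}$, because $f\tilde\eta=-(f'-f_0')-\rho_0(f-f_0)$ on $B_0$.

The functions $\eta$ and $\tilde\eta$ do not depend on the data. Under $Q$, given $\vartheta$, the $r_i$ are independent with law $F$. Truncate at $|y|=K^3$ and apply Bernstein's inequality. Except with probability $Le^{-3K}$,
\[
\Big|\frac1{\sqrt N}\sum_i\{\eta(r_i)-F\eta\}\Big|+\Big|\frac1{\sqrt N}\sum_ix_i\tilde\eta(r_i)\Big|\le N^{-\gamma}.
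\]
Here the second sum is centered because $\sum_ix_i=0$, and the exponent in Bernstein's bound is at least $K^{-C}\min(N^{3\gamma},N^{1/2-2\gamma})\ge3K$. By Lemma~\ref{l:transfer}, the displayed inequality holds a posteriori. As $F(\lambda\rho+Vf/f)=0$, we have $F\eta=-Fq$, and \eqref{e:s1} follows.

All $e_i$ and $r_i$ lie in $[-R,R]$ a posteriori, and there $|\rho_0''|\le K$. By Taylor's formula and \eqref{e:close},
\[
\frac1{\sqrt N}\sum_ix_i\{\rho_0(r_i)-\rho_0(e_i)\}=-\Big\{\frac1N\sum_ix_ix_i^\top\rho_0'(e_i)\Big\}\sqrt N(\beta-\beta_0)+O(K^CN^{-1/2}).
\]
Since $F_0\rho_0'=\cI$, Chebyshev's inequality shows that the matrix in braces is $\cI S_N+O(KN^{-1/2})$ with $P_0$-probability tending to one. This proves \eqref{e:s2}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{a:t1}

Write $E$ for posterior expectation. Fix $n$, $\sigma$, $j$ and a word $v$. The set $\mathcal E\cap\{v_j=v\}$ does not depend on $T_{v0}$, and on it $\chi$ has compact support in that coordinate. Integrate by parts in $T_{v0}$ and sum over $v$ and $j$. For bounded $\Phi$ that is $C^1$ in the coordinates, with $V\Phi$ bounded on the support of $\chi$,
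\begin{equation}\label{e:ibp1}
E\Big[\chi\,V\Phi+\Phi\Big\{\operatorname{div}+\chi\sum_i\frac{Vf}f(r_i)\Big\}\Big]=0.
\end{equation}

Let $\nabla_0$ be the derivative along a common translation of all cuts, let $\nabla_l=\partial/\partial\beta_l$ for $l\ge1$, and put $x_{i0}=1$. Let $\chi_1$ be smooth and compactly supported, with values in $[0,1]$, and equal to one on the ball of radius $2$. Put
\[
\tilde\chi=1\Big\{n\le K^2,\ \sigma\text{ admissible},\ \max_v|c_v-\mu|\le2K^2\Big\}\,\chi_1\big((\mu,\beta)/K^2\big).
\]
The indicator is invariant along every $\nabla_l$. So, if $\nabla_l\Phi$ is bounded on the support of $\tilde\chi$,
\begin{equation}\label{e:ibp2}
E\Big[\tilde\chi\,\nabla_l\Phi+\Phi\Big\{\nabla_l\tilde\chi+\tilde\chi\,\nabla_l\log\varpi+\tilde\chi\sum_ix_{il}\rho(r_i)\Big\}\Big]=0.
\end{equation}

On the support of $\tilde\chi$ we have $|\nabla_l\log\varpi|\le K^C$. This is immediate from (P2), except when $l=0$ and $H$ has a fixed mean. In that case each $v\ne\emptyset$ contributes a constant multiple of the difference between $c_v$ and the $H$-mean of $I_v$. This difference is at most $|I_v|$ for a bounded cell and at most $LK^2$ for an unbounded one. Each of the $n\le K^2$ levels thus contributes at most $LK^2$.

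Let $\mathcal A$ be the event on which the conclusions of Lemmas~\ref{l:conc} and~\ref{l:score} hold. On it $\chi=\tilde\chi=1$. With $P_0$-probability tending to one, $\Pi(\mathcal A^c\mid y)\le Le^{-K}$, and the braces in \eqref{e:ibp1} and \eqref{e:ibp2} are bounded by $N^2$ for all $\vartheta$.

Take $q=(y-\mu_0)/\tau^2$, so that $\lambda=1$. Put
\[
Z=\sqrt N(\mu-\bar y,\ \beta-\hat\beta),\qquad\mathcal J=\operatorname{diag}(\tau^{-2},\ \cI S_N).
\]
As $\sum_ir_i=N\bar y$, the main term in \eqref{e:s1} is $-(\mathcal JZ)_0$. Let $\Phi=\varphi(Z)$ with $\varphi\in C^1$ bounded. Then $V\Phi=0$ and $\nabla_l\Phi=\sqrt N\,\partial_l\varphi(Z)$.

For $l=0$, add \eqref{e:ibp1} to \eqref{e:ibp2} and use \eqref{e:s1}. For $l\ge1$, use \eqref{e:ibp2} and \eqref{e:s2}. Divide by $\sqrt N$. The contribution of $\mathcal A^c$ is at most $N^Ce^{-K}\|\varphi\|_\infty$. The terms $\operatorname{div}$, $\nabla_l\tilde\chi$ and $\nabla_l\log\varpi$ contribute at most $K^CN^{2\gamma-1/2}\|\varphi\|_\infty$. Hence, simultaneously for all $\varphi$ and $l$,
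\[
\big|E\big[\tilde\chi\{\partial_l\varphi(Z)-(\mathcal JZ)_l\,\varphi(Z)\}\big]\big|\le LN^{-\gamma}\|\varphi\|_\infty.
\]
Apply (F3) to the law of $\mathcal J^{1/2}Z$ under the posterior weighted by $\tilde\chi$. Since $E(1-\tilde\chi)\le Le^{-K}$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{t:hard}}\label{a:t2}

In case (i) take $q=\psi-F_0\psi$. In case (ii) take $q=\psi-F_0\psi-b(y-\mu_0)$; then $\lambda=0$, so no translation is needed. In both cases $F_0q^2=\tau_\psi^2$ and
\[
Z:=\frac{\sqrt N}{\tau_\psi}(F\psi-\hat\psi)=\frac1{\tau_\psi\sqrt N}\sum_i\{Fq-q(y_i)\}.
\]
On the event $\mathcal A$ defined above for this $q$,
\[
(\lambda\nabla_0+V)Fq=F\{q(q+\eta)\}=\tau_\psi^2+O(N^{-\gamma}).
\]
Indeed, $Fq^2-F_0q^2=-\int(q^2)'(F-F_0)\,dy=O(K^CN^{-2/5})$, and $F(q\eta)$ is bounded by the Cauchy--Schwarz inequality and Lemma~\ref{l:score}.

Take $\varphi$ from (F2) and $\Phi=\varphi(Z)$. Add $\lambda$ times \eqref{e:ibp2}, with $l=0$, to \eqref{e:ibp1}; in case (ii) only \eqref{e:ibp1} is used. All integrands are bounded by a power of $N$, so $\mathcal A^c$ again contributes at most $N^Ce^{-K}$. Dividing by $\tau_\psi\sqrt N$ and using \eqref{e:s1} gives
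\[
\big|E[1_{\mathcal A}\{\varphi'(Z)-Z\varphi(Z)\}]\big|\le LN^{-\gamma},
\]
uniformly over the functions $t$ in (F2). The supremum over $t$ bounds the total variation distance, up to $\Pi(\mathcal A^c\mid y)$.\qed

\subsection{Proof of Theorem~\ref{t:fixed}}\label{a:t3}

Let $v$ be the word consisting of $n-1$ ones. Fix $\mu$, $c_0$, and all cuts to the right of $\mu$ except the largest one, $c_{v1}$. These determine
\[
\mu_0:=\mu-w_v(c_v-c_{v0})<\mu.
\]
Place the cuts of $01$ and its descendants in $(\max(c_0,\mu_0),\mu)$, and fix the remaining cuts to the left of $\mu$ arbitrarily.

Let $c_{v1}\to\infty$. By \eqref{e:lever}, $w_{v0}\to w_v$ and $w_{v1}\to0$, while the other atoms keep their weights. So $G$ converges weakly to a measure $G^*$ with $2^n-1$ atoms and mean $\mu_0$. For some $\eta>0$, at least
\[
2^{n-2}+2^{n-1}-1>2^{n-1}
\]
of its atoms exceed $\mu_0+2\eta$. Put $f_0=G^**\phi_1$.

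Along this limit $G\ge(1-o(1))G^*$, so the Kullback--Leibler divergence from $f_0$ to $G*\phi_1$ tends to zero. This divergence is continuous in the cuts and $\sigma$, and their prior density is positive. Thus every Kullback--Leibler neighborhood of $f_0$ has positive prior mass. By the theorem of Schwartz (1965), the posterior probability of every weak neighborhood of $f_0$ then tends to one almost surely.

Now let $G_m$ be any measures of depth $n$ such that $G_m*\phi_{\sigma_m}\to f_0$ weakly. Then $\sigma_m$ is bounded and $G_m$ is tight. Every limit point of $G_m$ has finite support, so every limit point of $\sigma_m$ is positive. Finite normal mixtures are identifiable (Teicher, 1963), and hence $G_m\to G^*$ and $\sigma_m\to1$. By Scheff\'e's lemma the densities converge in $L^1$.

Each atom of $G^*$ is a limit of atoms of $G_m$. So eventually more than $2^{n-1}$ atoms of $G_m$ exceed $\mu_0+\eta$. Exactly $2^{n-1}$ atoms of $G_m$ exceed its mean, so that mean is eventually greater than $\mu_0+\eta$.

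Consequently, for each $t>0$ there is a weak neighborhood of $f_0$ in which every mixture of depth $n$ satisfies both $\|f-f_0\|_1<t$ and $\mu>\mu_0+\eta$. All assertions follow.\qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, University of Illinois.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.

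Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). The semi-parametric Bernstein--von Mises theorem for regression models with symmetric errors. \emph{Statist. Sinica} 29, 1465--1487.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. \emph{J. Amer. Statist. Assoc.} 113, 1656--1668.

Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. \emph{Ann. Statist.} 14, 68--87.

Gaffi, F., Lijoi, A. and Pr\"unster, I. (2025). Random probability measures with fixed mean distributions. \emph{Ann. Appl. Probab.} 35, 2239--2261.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.

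Hill, T. and Monticino, M. (1998). Constructions of random distributions via sequential barycenters. \emph{Ann. Statist.} 26, 1242--1253.

Jara, A. and Sing-Long, C. (2025). Discrete sequential barycenter arrays: representation, approximation, and modeling of probability measures. arXiv:2512.02249.

Kessler, D. C., Hoff, P. D. and Dunson, D. B. (2015). Marginally specified priors for non-parametric Bayesian estimation. \emph{J. R. Stat. Soc. B} 77, 35--58.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. \emph{Ann. Statist.} 49, 182--202.

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} 4, 1225--1257.

Lee, J., Lee, K., Lee, J. and Jo, S. (2025). Conditional Dirichlet processes and functional condition models. arXiv:2506.15932.

Lee, K., Chae, M. and Lin, L. (2020). Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors. arXiv:2008.13174.

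Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

Rivoirard, V. and Rousseau, J. (2012). Bernstein--von Mises theorem for linear functionals of the density. \emph{Ann. Statist.} 40, 1489--1523.

Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} 100, 623--640.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.

\endgroup
\end{document}
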